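\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\val}{\operatorname{Val}(A)}
\newcommand{\spn}[1]{\lVert #1\rVert_{\mathrm{sp}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pto}{\xrightarrow{\mathbb P}}
\newcommand{\dto}{\xrightarrow{\mathrm d}}
\DeclareMathOperator{\Surplus}{Surplus}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{One Softmax Suffices:\\ Short Proofs of Strategic Surplus under Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

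\begin{abstract}
Su and Vlatakis-Gkaragkounis recently determined the limiting response of a
noisy Follow-the-Regularized-Leader (FTRL) learner to max--min play. They
showed that, when the mean of this limit is profitable, an optimizer can earn
$\Omega(1/\eta_T)$ above the value of the game.

We derive both theorems, at full strength, from one elementary lemma: every
FTRL choice map is a continuous function, on the \emph{closed} simplex, of the
softmax of the scores. The lemma replaces five separate arguments about
general regularizers and leaves only calculations with exponential weights.
We also include complete proofs of their theorems on passive and alternating
play.

Finally, we show that choosing the order within each alternating pair removes
the drift and noise errors from the analysis. This gives
$\Omega(\sum_{t<T}\eta_t)$ surplus with no coupling hypothesis on the noise.
\end{abstract}

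\section{Introduction}

Two tennis players prepare for the same server from the same unreliable
scouting notes. The first guards each corner with probability proportional to
the exponential of its score, as Hedge prescribes. The second runs FTRL with a
regularizer of her own. A spectator who sees the first player's probabilities
can recover the score differences, and can therefore predict the second
player. This paper rests on the fact that the prediction remains continuous
when some of those probabilities tend to zero. If the first player settles
down, so does the second.

Such limits matter to the server. Su and Vlatakis-Gkaragkounis \cite{SV26c}
study a zero-sum game in which an optimizer faces an FTRL learner with noisy
scores and decaying learning rate $\eta_t$. Their central result has two
steps. They identify the response that the noise selects under max--min play,
and they convert a profitable mean response into $\Omega(1/\eta_T)$ payoff
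above the game value. For finite-variance noise and $\eta_t\propto t^{-1/2}$,
this \emph{surplus} is $\Omega(\sqrt T)$.

\paragraph{Technical challenges.}
The regularizer is only continuous and strictly convex, and the scores go to
infinity, so continuity of the choice map does not suffice. The proof in
\cite{SV26c} returns to the learner's maximization problem five times
(Table~\ref{tab:compare}). Their analysis of alternating play meets a second
difficulty: it compares two rounds that have different learning rates and
different noise laws. We ask two questions.
\begin{itemize}
\item[\textbf{(Q1)}] \emph{Is it enough to understand Hedge?}
\item[\textbf{(Q2)}] \emph{Can alternating play be analyzed without comparing
adjacent rounds?}
\end{itemize}

\paragraph{Our results at a glance.}
The answer to both is yes. Along the way we prove all four theorems in the
main text of \cite{SV26c}, with the same hypotheses, trajectories and bounds.

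\medskip\noindent$\star$ \textsc{Learner's side}
\begin{itemize}
\item \textbf{Reduction to Hedge.} The choice map equals $F\circ\sigma$, where
$\sigma$ is the softmax and $F$ is continuous on the closed simplex
(Lemma~\ref{lem:factor}). The response limits in all three noise regimes are
the images under $F$ of the limits for Hedge (Theorem~\ref{thm:limits}).
\end{itemize}
\noindent$\star$ \textsc{Optimizer's side}
\begin{itemize}
\item \textbf{Selection.} Since the simplex is compact, $F$ is uniformly
continuous. The $\Omega(1/\eta_T)$ bound needs no other fact about the
regularizer (Theorem~\ref{thm:selection}).
\item \textbf{Passive and alternating play.} Theorems~\ref{thm:passive}
and~\ref{thm:alt} concern separable regularizers. Here we keep the original
line of argument, and only shorten it by working without KKT multipliers.
\item \textbf{Movement without coupling.} Averaging over the two orders of a
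pair cancels its first round exactly (Theorem~\ref{thm:order}). No
interpolation, drift estimate or coupling is then needed.
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Step & Argument in \cite{SV26c} & Given Lemma~\ref{lem:factor}\\
\midrule
Continuity on a face & subsequences (Lemma B.6) & softmax is continuous\\
Localization & interior comparator (Lemma B.3) & $\sigma(u)_j\le e^{u_j-u_i}$\\
Reduction to a face & mass repair, convexity modulus (Lemma B.7)
  & condition on the face\\
Growing noise & score loss, near ties (Theorem B.11)
  & $\sigma(u)_j\le e^{u_j-u_i}$\\
Uniform stability & convexity modulus (Lemma D.2) & softmax is Lipschitz\\
\bottomrule
\end{tabular}
\caption{The five arguments that Lemma~\ref{lem:factor} replaces. Its own
proof is about as long as the first of them.}
\label{tab:compare}
\end{table}

\subsection{Related Work}

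\noindent$\blacktriangleright$ \textbf{\emph{Surplus in zero-sum games.}}
Assos, Dagan and Daskalakis \cite{ADD24} use alternating pairs against Hedge.
The extension to noiseless separable FTRL is in \cite{SV26a}, together with
the coordinate bound and the interpolation that we use for
Theorems~\ref{thm:passive} and~\ref{thm:alt}. The noisy model, the selection
trajectory and its telescoping analysis are due to \cite{SV26c}. We know of no
other proof of the theorems in that paper.

\smallskip
\noindent$\blacktriangleright$ \textbf{\emph{Choice maps at infinity.}}
It is known that an action whose score falls infinitely far behind loses all
its probability; see \cite[Proposition~A.1]{MS16} and
\cite[Lemma~A.1]{BM23}. Lemma~\ref{lem:factor} also describes the remaining
coordinates. Compactifying a vector space by a softmax-type moment map is
classical in toric geometry (see \cite{JS16}), and \cite{DST22} develops
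convex analysis at infinity in general. We prove the lemma by the usual
closed-graph argument for Berge's maximum theorem \cite{Ber63}, which
\cite[Lemma~B.6]{SV26c} applies at finite scores. Our contribution is to apply
it on the compactification, where it makes the other four arguments
unnecessary.

\smallskip
\noindent$\blacktriangleright$ \textbf{\emph{Random signs.}}
Averaging over signs is a standard way to prove regret lower bounds
\cite{CL06}. In the noiseless, constant-rate setting, \cite{SV26b} uses
derandomization to obtain active surplus from pure actions. We use the average
to remove the dependence on adjacent noise laws.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:learner}
and~\ref{sec:exploit} state the results and proof ideas, and
Section~\ref{sec:rates} specializes them to finite-variance noise. The
appendices contain the complete proofs.

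\section{Preliminaries}\label{sec:prelim}

The optimizer has payoff matrix $A\in\R^{n\times m}$, and the game has value
$\val=\max_{x\in\Delta_n}\min_j(A^\top x)_j$. For nonempty $L\subseteq[m]$,
let $\Delta_L$ be the face of $\Delta_m$ supported on $L$. Write
$\spn{u}=\max_ju_j-\min_ju_j$.

\paragraph{The learner.}
A \emph{regularizer} is any continuous, strictly convex $h:\Delta_m\to\R$. Its
choice maps and the softmax maps are
\[
Q_{h,L}(u)=\argmax_{y\in\Delta_L}\Bigl\{\sum_{j\in L}u_jy_j-h(y)\Bigr\},
\qquad
\sigma_L(u)=\frac{\sum_{j\in L}e^{u_j}\,e_j}{\sum_{j\in L}e^{u_j}},
\]
where $e_j$ is the $j$th vertex. Both depend only on $u_L=(u_j)_{j\in L}$ and
are invariant under common shifts. We omit $L$ when $L=[m]$. Against
$x_0,x_1,\ldots$, the learner plays
\[
y_t=Q_h\Bigl(\Xi_t-\eta_t\sum_{\tau<t}A^\top x_\tau\Bigr),
\qquad \Xi_t=\eta_tZ_t.
\]
The noise vectors $Z_t\in\R^m$ are exogenous and may be arbitrarily dependent.
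As in \cite{SV26c}, the following holds throughout.

\begin{assumption}\label{ass:model}
The rates $\eta_t>0$ are deterministic and nonincreasing,
$r_t:=t\eta_t\to\infty$, and $\spn{Z_t}/t\pto0$.
\end{assumption}

We call $h$ \emph{separable} if $h(y)=\sum_j\theta(y_j)$ with
$\theta\in C([0,1])\cap C^2((0,1])$ and $\theta''>0$ on $(0,1]$. In that case
$\phi$ denotes the inverse of $\theta'$, extended by $0$ below its range and
by $1$ above it.

\paragraph{The optimizer.}
Trajectories are deterministic, and
$\Surplus(x_{<T})=\E\sum_{t<T}(x_t^\top Ay_t-\val)$. Fix a max--min strategy
$x^\star$ and put
\[
\delta=A^\top x^\star-\val\mathbf1\ge0,\qquad K=\{j:\delta_j=0\},\qquad
U_t=\Xi_t-r_t\delta,\qquad y_t^\star=Q_h(U_t).
\]
Thus $y_t^\star$ is the response to repeated play of $x^\star$. For any
trajectory, let $d_t=A^\top(x_t-x^\star)$. Shift invariance and $\delta\ge0$
give
\begin{equation}\label{eq:basic}
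y_t=Q_h\Bigl(U_t-\eta_t\sum_{\tau<t}d_\tau\Bigr),\qquad
x_t^\top Ay_t-\val\ge\ip{d_t}{y_t}.
\end{equation}

\paragraph{Noise models.}
Below, $b_t$ are real random shifts and $\Xi_\infty$ is a random vector in
$\R^K$.
\begin{description}
\item[Regime (I).] $\spn{\Xi_{t,K}}\pto0$.
\item[Regime (II).] $\Xi_{t,K}-b_t\mathbf1\dto\Xi_\infty$.
\item[Regime (III).] $(\Xi_{t,K}-b_t\mathbf1)/\gamma_t\dto\Xi_\infty$ for
deterministic $0<\gamma_t\to\infty$, and $\Xi_\infty$ almost surely has a
unique largest coordinate, with index $J$.
\end{description}

We use the continuous mapping, Slutsky, portmanteau and central limit theorems
in their textbook forms. We also use Skorokhod's representation: if
$V_t\dto V$ in $\R^k$, then there are random vectors with the same individual
laws that converge almost surely \cite[Theorem~6.7]{Bil99}.

\section{Learner Dynamics through the Softmax}\label{sec:learner}

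\begin{lemma}[Reduction to Hedge]\label{lem:factor}
For every regularizer $h$ there is a continuous map $F:\Delta_m\to\Delta_m$
such that $Q_{h,L}=F\circ\sigma_L$ for every nonempty $L\subseteq[m]$. In
particular, $F$ fixes each vertex, and $F$ and $Q_h$ are uniformly continuous.
\end{lemma}

\emph{Proof idea.} Let $F(p)$ be the response to the scores $\log p_j$, with
$-\infty$ allowed. These scores are nonpositive, so the objective is upper
semicontinuous up to the boundary. Limits of maximizers are therefore
maximizers. See Appendix~\ref{app:learner}.

\subsection{Response limits}

\begin{theorem}[{\cite[Propositions 3.2--3.3 and Theorem 3.4]{SV26c}}]
\label{thm:limits}
For every regularizer, $\|y_t^\star-Q_{h,K}(\Xi_t)\|_1\pto0$. In particular,
the mass of $y_t^\star$ outside $K$ vanishes in probability. Moreover:
\begin{enumerate}
\item[\textup{(I)}] In Regime \textup{(I)},
$y_t^\star\pto\argmin_{\Delta_K}h$, which is uniform on $K$ if $h$ is
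separable.
\item[\textup{(II)}] In Regime \textup{(II)},
$y_t^\star\dto Q_{h,K}(\Xi_\infty)$.
\item[\textup{(III)}] In Regime \textup{(III)}, $y_t^\star\dto e_J$.
\end{enumerate}
In each case $\E y_t^\star$ converges to the mean of the limit.
\end{theorem}

\emph{Proof idea.} Compute the limits for the softmax and apply $F$. See
Appendix~\ref{app:learner}.

\section{From the Learner's Response to Surplus}\label{sec:exploit}

\subsection{Normal Exploitation: Constant Play}

\begin{theorem}[{\cite[Theorem 4.2]{SV26c}}]\label{thm:passive}
Let $h$ be separable and fix $\hat x\in\Delta_n$. Put
$\hat\delta=A^\top\hat x-\min_j(A^\top\hat x)_j\mathbf1$ and
$\hat K=\{j:\hat\delta_j=0\}$. If $\hat K\ne[m]$, let
$\delta_{\min}=\min_{j\notin\hat K}\hat\delta_j$, and assume that for some
$\alpha\in(0,1)$ both sequences
\[
f_t=\phi\bigl(\theta'(1/|\hat K|)-\alpha\delta_{\min}r_t\bigr),\qquad
P_t=\Pr\bigl(\spn{\Xi_t}>(1-\alpha)\delta_{\min}r_t\bigr)
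\]
are summable. Then the surplus from playing $\hat x$ for $T$ rounds is bounded
above by a constant independent of $T$.
\end{theorem}

\emph{Proof idea.} Compare each inferior action with the least likely best
response. See Appendix~\ref{app:separable}.

\subsection{Selection Exploitation: The Inverse-Rate Bound}

Suppose that $\E y_t^\star\to\mu\in\Delta_K$, as happens in each of the three
regimes. Choose $x^\dagger\in\argmax_{x\in\Delta_n}x^\top A\mu$ and let
$g=x^{\dagger\top}A\mu-\val$. The mean is \emph{profitable} if $g>0$. The
selection trajectory is
\[
\widehat x_t=(1-\varepsilon_t)x^\star+\varepsilon_tx^\dagger,\qquad
\varepsilon_t=c\Bigl(\frac1{\eta_{t+1}}-\frac1{\eta_t}\Bigr).
\]

\begin{theorem}[{\cite[Theorem 4.5]{SV26c}}]\label{thm:selection}
Let $h$ be any regularizer. Assume $\E y_t^\star\to\mu\in\Delta_K$, $g>0$, and
$\sup_t(1/\eta_{t+1}-1/\eta_t)<\infty$. For each sufficiently small $c>0$, the
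trajectory is feasible and there is a finite $C\ge0$ with
\[
\Surplus(\widehat x_{<T})\ge\frac{cg}{2\eta_T}-C\qquad(T\ge1).
\]
In particular, the surplus is $\Omega(1/\eta_T)$ when $\eta_T\to0$.
\end{theorem}

\emph{Proof idea.} The trajectory moves Hedge's strategy by $O(c)$ at all
times, and $F$ is uniformly continuous. See Appendix~\ref{app:selection}.

\subsection{Movement Exploitation: Fixed and Chosen Orders}

\begin{assumption}\label{ass:geometry}
The regularizer is separable, and $A_{\ell i}\ne A_{\ell j}$ for some
$i,j\in K$ and $\ell\in\supp x^\star$.
\end{assumption}

Put $x'=x^\star+x^\star_\ell(e_\ell-x^\star)$ and $x''=2x^\star-x'$. Both lie
in $\Delta_n$: the first is a convex combination, and the second has
coordinates $(x_\ell^\star)^2$ at $\ell$ and $(1+x_\ell^\star)x_k^\star$ at
$k\ne\ell$. The trajectory $x^{\rm alt}_{<T}$ plays $(x',x'')$ in rounds
$(2s,2s+1)$ for $s_0\le s<\lfloor T/2\rfloor$, and plays $x^\star$ otherwise.

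Let $v=A^\top x^\star$ and $v'=A^\top x'$. Given a coupling
$(\widehat\Xi_s^0,\widehat\Xi_s^1)$ of the laws of $\Xi_{2s}$ and
$\Xi_{2s+1}$, set
\[
u_s(r)=-2s\bigl((1-r)\eta_{2s}+r\eta_{2s+1}\bigr)v-r\eta_{2s+1}v',\qquad
z_s(r)=Q_h\bigl(u_s(r)+\widehat\Xi_s^0\bigr).
\]
For $y\in\Delta_m$, let $w_k=1/\theta''(y_k)$ if $y_k>0$ and $w_k=0$
otherwise, and put $H(y)=\operatorname{diag}(w)-ww^\top/\sum_kw_k$. This is
the matrix of the weighted covariance in \cite{SV26c}, whose gain and error
terms are
\begin{gather*}
\mathcal K_s=\E\int_0^1\ip{v'}{H(z_s(r))v'}\,dr,\qquad
\mathcal D_s=\E\int_0^1\bigl|\ip{v'}{H(z_s(r))v}\bigr|\,dr,\\
\mathcal N_s=\E\bigl|\ip{v'}{z_s(1)-Q_h(u_s(1)+\widehat\Xi_s^1)}\bigr|.
\end{gather*}

\begin{theorem}[{\cite[Theorem 4.7]{SV26c}}]\label{thm:alt}
Let Assumption~\ref{ass:geometry} hold with $\inf_{(0,1]}\theta''>0$. Suppose
that, for some couplings, $\liminf_s\mathcal K_s\ge\kappa>0$ and
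$2s|\eta_{2s}-\eta_{2s+1}|\mathcal D_s+\mathcal N_s=o(\eta_{2s+1})$. Then some
finite $s_0$ gives
\[
\Surplus(x^{\rm alt}_{<T})\ge
\frac\kappa2\sum_{s=s_0}^{\lfloor T/2\rfloor-1}\eta_{2s+1}\qquad(T\ge1).
\]
\end{theorem}

Both error terms come from insisting that $x'$ be played first. If the
optimizer may choose the order, it needs only that the limiting response
sometimes uses both $i$ and $j$.

\begin{theorem}[Chosen orders]\label{thm:order}
Let Assumption~\ref{ass:geometry} hold and let $\eta_t\to0$. Suppose that
$y_t^\star\dto Y$ with $\Pr(Y_i>0,\,Y_j>0)>0$. There are constants $c>0$,
$C<\infty$ and one deterministic sequence, playing $(x',x'')$ or $(x'',x')$ in
each pair of rounds $(2s,2s+1)$, such that
\[
\Surplus(x_{<T})\ge c\sum_{t<T}\eta_t-C\qquad(T\ge1).
\]
Choosing the orders by fair coins, independently of the noise, gives the same
bound in expectation and requires no knowledge of the noise law.
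\end{theorem}

\emph{Proof idea.} The first round of a pair contributes opposite amounts
under the two orders. The average therefore involves two responses at the
\emph{same} round, with the same rate and the same noise. Both theorems are
proved in Appendix~\ref{app:separable}.

\section{Finite-Variance Noise and the Resulting Rates}\label{sec:rates}

Let $\eta_t=\eta_0(t+1)^{-\rho}$ with $0<\rho<1$. Let the vectors $\xi_t$ share
a centered law with finite covariance $\Sigma$, and let
$G\sim\mathcal N(0,\Sigma)$. The noise is \emph{fresh} if $Z_t=\xi_t$, with
any dependence across rounds. It is \emph{cumulative} if
$Z_t=\sum_{\tau<t}\xi_\tau$ with independent summands.

\begin{corollary}\label{cor:rates}
Fresh noise, and cumulative noise with $\rho>1/2$, lie in Regime \textup{(I)}.
Cumulative noise lies in Regime \textup{(II)} with $\Xi_\infty=\eta_0G_K$ if
$\rho=1/2$, and in Regime \textup{(III)} with $\Xi_\infty=G_K$ if $\rho<1/2$
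and $\Sigma\succ0$.
\begin{enumerate}
\item[\textup{(a)}] In all these cases, selection earns $\Omega(T^\rho)$ if
the limiting mean is profitable.
\item[\textup{(b)}] Under Assumption~\ref{ass:geometry}, chosen orders earn
$\Omega(T^{1-\rho})$ for fresh noise, and for cumulative noise with
$\rho\ge1/2$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:rates}. Part (a) with $\rho=1/2$ is the
$\Omega(\sqrt T)$ guarantee of \cite{SV26c}. Part (b) attains their movement
rates with a reordered trajectory. It drops their coupling condition
$\dagger$, which they show can fail for Rademacher increments.

\section{Conclusion}

For limits and uniform stability, an FTRL learner is a continuous image of
Hedge, and the selection guarantee follows from this fact alone. The map $F$
comes with no rate, so quantitative questions still depend on the regularizer.
We have not revisited the supplementary calculations of that kind in
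\cite{SV26c}, such as the Tsallis tail rates, the sufficient conditions for
the fixed order, and the matching-pennies asymptotics.

\appendix

\section{Proofs for Learner Dynamics}\label{app:learner}

\begin{proof}[Proof of Lemma~\ref{lem:factor}]
For $p,y\in\Delta_m$, let $\Psi(p,y)=\sum_jy_j\log p_j-h(y)$, with
$0\log0=0$. As a function of $y$, this is continuous and strictly concave on
$\Delta_{\supp p}$ and equals $-\infty$ elsewhere. Let $F(p)$ be its unique
maximizer. If $p=\sigma_L(u)$, then $\supp p=L$ and $\log p_j-u_j$ is constant
on $L$, so $F(p)=Q_{h,L}(u)$.

By compactness, continuity follows if $p^\nu\to p$ and
$y^\nu:=F(p^\nu)\to y$ imply $y=F(p)$. Each term $y_j^\nu\log p_j^\nu$ tends
to $y_j\log p_j$ in $[-\infty,0]$, except possibly when $y_j=p_j=0$. In that
case it is at most $0=y_j\log p_j$. Hence
\[
\Psi(p,y)\ \ge\ \limsup_\nu\Psi(p^\nu,y^\nu)\ \ge\
\lim_\nu\Psi(p^\nu,F(p))\ =\ \Psi(p,F(p)).
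\]
The second inequality is optimality of $y^\nu$, and the equality holds because
$F(p)$ is supported on $\supp p$. Uniqueness gives $y=F(p)$.

Taking $L=\{j\}$ gives $F(e_j)=e_j$. The map $F$ is uniformly continuous by
compactness. The softmax is Lipschitz, since its partial derivatives
$\sigma(u)_i(\mathbf1_{i=j}-\sigma(u)_j)$ are bounded. So
$Q_h=F\circ\sigma$ is uniformly continuous.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
Let $p_t=\sigma(U_t)$ and $q_t=\sigma_K(\Xi_t)$, so that $q_t$ is $p_t$
conditioned on $K$. For $j\notin K$ and $i\in K$, Assumption~\ref{ass:model}
gives
\[
p_{t,j}\le e^{U_{t,j}-U_{t,i}}
\le\exp\bigl(-r_t(\delta_j-\spn{Z_t}/t)\bigr)\pto0.
\]
Thus $\|p_t-q_t\|_1=2\sum_{j\notin K}p_{t,j}\pto0$. By uniform continuity,
$y_t^\star-Q_{h,K}(\Xi_t)=F(p_t)-F(q_t)\pto0$. Consequently $q_t\dto q$
implies $y_t^\star\dto F(q)$, and the means converge because the simplex is
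bounded. It remains to find $q$.

In Regime (II), $q=\sigma_K(\Xi_\infty)$, since $\sigma_K$ is continuous and
shift invariant. So $F(q)=Q_{h,K}(\Xi_\infty)$.

Regime (I) is the case $b_t=\min_{i\in K}\Xi_{t,i}$ and $\Xi_\infty=0$. The
limit $Q_{h,K}(0)=\argmin_{\Delta_K}h$ is constant, so convergence holds in
probability. For separable $h$, Jensen's inequality shows that this limit is
uniform on $K$.

In Regime (III), $q_t=\sigma_K(\gamma_tV_t)$ with $V_t\dto\Xi_\infty$. To find
the limiting law we may assume, by Skorokhod's representation, that
$V_t\to\Xi_\infty$ almost surely. Then
$q_{t,j}\le e^{\gamma_t(V_{t,j}-V_{t,J})}\to0$ for $j\in K\setminus\{J\}$. So
$q=e_J=F(q)$.
\end{proof}

\section{Proof for Selection Exploitation}\label{app:selection}

\begin{proof}[Proof of Theorem~\ref{thm:selection}]
The increments of $1/\eta_t$ are nonnegative and bounded, so all
$\varepsilon_t$ lie in $[0,1]$ when $c$ is small. Put
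$a=A^\top(x^\dagger-x^\star)$. Then $d_t=\varepsilon_ta$, and $\ip a\mu=g$
because $\mu\in\Delta_K$. Since
$\sum_{\tau<t}\varepsilon_\tau=c(1/\eta_t-1/\eta_0)$, \eqref{eq:basic} gives
\[
y_t=Q_h\bigl(U_t-c(1-\eta_t/\eta_0)\,a\bigr).
\]
This score is within $c\|a\|$ of $U_t$. By Lemma~\ref{lem:factor}, every
sufficiently small $c$ therefore gives $\ip a{y_t}\ge\ip a{y_t^\star}-g/4$ for
all $t$ and all noise realizations. Using \eqref{eq:basic} again,
\[
\Surplus(\widehat x_{<T})\ \ge\
\frac{cg}2\Bigl(\frac1{\eta_T}-\frac1{\eta_0}\Bigr)
+\sum_{t<T}\varepsilon_t\Bigl(\ip a{\E y_t^\star}-\frac{3g}4\Bigr).
\]
As $\ip a{\E y_t^\star}\to g$, only finitely many summands are negative. The
last sum is thus bounded below independently of $T$.
\end{proof}

\section{Proofs for Normal and Movement Exploitation}\label{app:separable}

Here $h$ is separable, and $\theta'(0)$ means $\theta'(0^+)$. Let $y=Q_h(u)$.
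If $y_j>0$, moving mass from $j$ to any $i$ cannot increase the objective.
Therefore
\begin{equation}\label{eq:exchange}
y_j>0\quad\Longrightarrow\quad
u_i-\theta'(y_i)\le u_j-\theta'(y_j)\quad\text{for all }i.
\end{equation}
So every $\theta'(y_i)$ is finite, and $y$ is supported on the largest
coordinates of the vector $u-\theta'(y)$. For $\tilde y=Q_h(\tilde u)$, it
follows that $\ip{u-\theta'(y)}{y-\tilde y}\ge0$. Adding the same inequality
with the roles exchanged gives
\begin{equation}\label{eq:monotone}
\ip{u-\tilde u}{y-\tilde y}\ \ge\
\sum_k\bigl(\theta'(y_k)-\theta'(\tilde y_k)\bigr)(y_k-\tilde y_k),
\end{equation}
in which every summand is nonnegative.

\begin{proof}[Proof of Theorem~\ref{thm:passive}]
The response is $y_t=Q_h(\Xi_t-r_t\hat\delta)$, and round $t$ earns at most
$\ip{\hat\delta}{y_t}$ above $\val$. This settles the case $\hat K=[m]$.
Otherwise, suppose that $\spn{\Xi_t}\le(1-\alpha)\delta_{\min}r_t$, and choose
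$i\in\hat K$ with $y_{t,i}\le1/|\hat K|$. For $j\notin\hat K$, either
$y_{t,j}=0$ or \eqref{eq:exchange} gives
\[
\theta'(y_{t,j})\le\theta'(y_{t,i})-r_t\hat\delta_j+\spn{\Xi_t}
\le\theta'(1/|\hat K|)-\alpha\delta_{\min}r_t.
\]
In both cases $y_{t,j}\le f_t$. Hence $\E y_{t,j}\le f_t+P_t$, and the surplus
is at most $\|\hat\delta\|_1\sum_{t\ge0}(f_t+P_t)<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alt}]
The right side of \eqref{eq:monotone} is at least
$(\inf\theta'')\|y-\tilde y\|_2^2$, so $Q_h$ is Lipschitz. For fixed noise,
the path $z=z_s$ is therefore absolutely continuous. Write
$u=u_s+\widehat\Xi^0_s$, and let $r\in(0,1)$ be a point where $z$ is
differentiable. A coordinate with $z_k(r)=0$ is at a minimum, so
$\dot z_k(r)=0$. The other coordinates stay positive near $r$. By
\eqref{eq:exchange}, the functions $u_k-\theta'(z_k)$ for these coordinates
coincide near $r$, and so have a common derivative $\lambda$ at $r$. Thus
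$\dot z_k=w_k(\dot u_k-\lambda)$ for every $k$. Solving $\sum_k\dot z_k=0$ for
$\lambda$ yields
\[
\dot z=H(z)\dot u,\qquad \dot u=2s(\eta_{2s}-\eta_{2s+1})v-\eta_{2s+1}v'.
\]

Whatever $s_0\le s$ is, the scores in pair $s$ are $u_s(0)+\Xi_{2s}$ and
$u_s(1)+\Xi_{2s+1}$. Since $A^\top x''=2v-v'$ and $v\ge\val\mathbf1$, the
expected surplus of the pair is at least
\begin{align*}
\E\ip{v'}{y_{2s}-y_{2s+1}}
&\ge-\E\int_0^1\ip{v'}{\dot z(r)}\,dr-\mathcal N_s\\
&\ge\eta_{2s+1}\mathcal K_s-2s|\eta_{2s}-\eta_{2s+1}|\mathcal D_s-\mathcal N_s.
\end{align*}
All expectations are finite because $H$ is bounded. By hypothesis, the last
expression is at least $\kappa\eta_{2s+1}/2$ from some $s_0$ on. Rounds that
play $x^\star$ have nonnegative surplus, so summing proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Let $d=v'-v$, so that $d_i-d_j=x_\ell^\star(A_{\ell i}-A_{\ell j})\ne0$. Fix a
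pair $s$, and put $t=2s+1$ and $y^\pm=Q_h(U_t\pm\eta_td)$. Earlier pairs
cancel in \eqref{eq:basic}, whatever their orders. Hence the orders $(x',x'')$
and $(x'',x')$ earn surplus at least
\[
\ip d{y_{2s}^\star-y^-}\qquad\text{and}\qquad\ip d{y^+-y_{2s}^\star},
\]
respectively. Their average is $\frac12\ip d{y^+-y^-}$, which is nonnegative
by \eqref{eq:monotone}.

Choose $\beta>0$ with $\Pr(Y_i>2\beta,\,Y_j>2\beta)>\beta$. By the portmanteau
theorem, the same holds for $y_t^\star$ when $t$ is large. By
Lemma~\ref{lem:factor}, $y^\pm-y_t^\star\to0$ uniformly in the noise. So for
large $t$, with probability at least $\beta$, all four numbers
$y_i^\pm,y_j^\pm$ are at least $\beta$. Work on this event, and put
$M=\max_{[\beta,1]}\theta''$ and $\omega_k=\theta'(y_k^+)-\theta'(y_k^-)$.
Equality holds in \eqref{eq:exchange} between positive coordinates, so
$\omega_i-\omega_j=2\eta_t(d_i-d_j)$. Keeping only the terms $i$ and $j$ in
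\eqref{eq:monotone},
\[
2\eta_t\ip d{y^+-y^-}\ \ge\ \frac{\omega_i^2+\omega_j^2}M\ \ge\
\frac{(\omega_i-\omega_j)^2}{2M}\ =\ \frac{2\eta_t^2(d_i-d_j)^2}M.
\]
Thus a fair coin earns at least $\beta\eta_{2s+1}(d_i-d_j)^2/(2M)$ in
expectation in every late pair. So does the order with the larger expected
surplus, which is a deterministic choice independent of $T$. The early pairs
and an unfinished last pair lose at most a constant. Finally,
$2\sum_{s<\lfloor T/2\rfloor}\eta_{2s+1}\ge\sum_{t=1}^{T-1}\eta_t$ because the
rates are nonincreasing.
\end{proof}

\section{Proof for Finite-Variance Noise}\label{app:rates}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
The second moment $\E\|Z_t\|_2^2$ equals $\operatorname{tr}\Sigma$ for fresh
noise and $t\operatorname{tr}\Sigma$ for cumulative noise. Chebyshev's
inequality gives Assumption~\ref{ass:model} and both claims about Regime (I).
For cumulative noise, $\Xi_t=\gamma_tZ_t/\sqrt t$ with
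$\gamma_t=\eta_t\sqrt t\sim\eta_0t^{1/2-\rho}$, and $Z_t/\sqrt t\dto G$. This
gives Regimes (II) and (III), since $\Sigma\succ0$ excludes ties almost
surely.

The increments of $1/\eta_t$ are at most $1/\eta_0$, so
Theorems~\ref{thm:limits} and~\ref{thm:selection} give (a). In (b), the limit
is $Y=Q_{h,K}(\Xi_\infty)$, where $\Xi_\infty$ is zero or a centered Gaussian.
Either way, every neighborhood of $0$ has positive probability. The map
$Q_{h,K}$ is continuous and its value at $0$ is uniform on $K$. Hence
$\Pr(Y_i>0,\,Y_j>0)>0$, and Theorem~\ref{thm:order} applies.
\end{proof}

\end{document}
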